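# Relational Marginal Estimation: A Proof by a Single Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational marginal records how often a formula holds in the small fragments of a relational structure. Kuželka, Wang, Davis and Schockaert bounded the expected error made when such a marginal is estimated from one sampled substructure. We give a short, self-contained proof of their bound. First, we treat their two notions of marginals together. Second, we replace their statistical argument by an elementary one: take the statistic that is hardest to estimate, swap two constants, and apply the Cauchy–Schwarz inequality. No independent samples, couplings or concentration inequalities are needed. Third, we show that the same argument improves the bound and gives the exact worst-case effective sample size.

## Introduction

In statistical relational learning, the training data often form a single structure, such as the part of a social network induced by $m$ randomly chosen users. The statistics of interest are averages over fragments with $k$ users each. These fragments are dependent, and even disjoint ones can be positively correlated. For instance, if four users form two couples, then two disjoint pairs of users are either both couples or both not.

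Kuželka, Wang, Davis and Schockaert (2018a), cited below as KWDS, showed that estimation is nevertheless possible. Their main estimation theorem (Proposition 9 of the arXiv version) covers two kinds of marginals and an estimator adjusted to an arbitrary target domain size. It bounds the expected absolute error by

$$1-\left(\frac{m-k+1}{m}\right)^{k-1}+\sqrt{\frac{1+2\log 2}{4\lfloor m/k\rfloor}}. \tag{1}$$

The first term is the cost of the adjustment. Most of the work goes into the second term, which KWDS obtain by simulating $\lfloor m/k\rfloor$ independent fragments inside the sample.

In this paper we prove (1) without using independence. Suppose that a statistic changes sign when two constants are swapped. If the sample contains both constants or neither, its sample average is zero. Otherwise the statistic is nonzero on at most a fraction $k/m$ of the sample's fragments, and Cauchy–Schwarz bounds the average. Since the worst statistic has a nonzero sign-changing part, this special case turns out to be enough.

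We take up three questions in turn:

1. What do the two kinds of marginals have in common? (Section *One Form for Two Marginals*)
2. How far does the adjustment move an estimate? (Section *Expansions*)
3. How large is the sampling error? (Section *Estimation*)

*Complete proofs are in the appendix. They use no result from KWDS or from the other works cited.*

## Preliminaries

We work in a function-free first-order language with equality. Formulas are closed and constant-free, as in the estimation analysis of KWDS.

An *example* $\Gamma=(\mathcal A,\mathcal C)$ consists of a finite set $\mathcal C$ of constants and a set $\mathcal A$ of ground atoms over $\mathcal C$, namely the true ones. For $S\subseteq\mathcal C$, the *fragment* $\Gamma\langle S\rangle$ has constants $S$ and keeps the atoms whose constants all lie in $S$. Two examples are *isomorphic* if a bijective renaming of constants turns one into the other.

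A *$k$-set* is a set with $k$ elements. Means and variances of functions on a finite set refer to the uniform distribution, and $\|f\|^2$ denotes the mean of $f^2$. Throughout, $1\le k\le m$.

## One Form for Two Marginals

KWDS assign probabilities to formulas in two ways.

**Definition 1 (Relational marginals).** Let $\Gamma=(\mathcal A,\mathcal C)$ have at least $k$ constants.

- *Model A.* $P_{\Gamma,k}(\alpha)$ is the fraction of $k$-sets $S\subseteq\mathcal C$ with $\Gamma\langle S\rangle\models\alpha$.
- *Model B.* Let $\alpha=\forall X_1,\dots,X_k:\beta$ with $\beta$ quantifier-free. Then $Q_\Gamma(\alpha)$ is the fraction of injective substitutions $\vartheta:\{X_1,\dots,X_k\}\to\mathcal C$ with $\Gamma\models\beta\vartheta$.

Fix $\alpha$ and either model, and write $M(\Gamma)$ for the marginal. It lies in $[0,1]$, takes equal values on isomorphic examples, and satisfies

$$M(\Gamma)=\binom{|\mathcal C|}{k}^{-1}\sum_{S\subseteq\mathcal C,\ |S|=k}M(\Gamma\langle S\rangle). \tag{2}$$

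For Model A, this restates the definition. For Model B, group the substitutions by their image $S$. Every group has $k!$ members, and the truth of $\beta\vartheta$ depends only on $\Gamma\langle S\rangle$. We use nothing else about $M$, so the two models need not be distinguished again.

## Expansions

Marginals computed on a small domain may be unattainable on a larger one. KWDS therefore enlarge the training example by copying its constants.

**Definition 2 (Expansion).** The *$l$-level expansion* $\Upsilon^{(l)}$ of $\Upsilon=(\mathcal A,\mathcal C)$ has constants $\mathcal C\times\{1,\dots,l\}$, and we call $(c,i)$ a *copy* of $c$. Its atoms are all $a\theta$, where $a\in\mathcal A$ and $\theta$ maps each constant of $\mathcal C$ to one of its copies.

Up to the names of constants, this is Definition 5 of KWDS. The next statement is their Proposition 7. We keep their idea of separating out the fragments that contain two copies of one constant, and carry it out as a direct count.

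**Proposition 1.** *If $\Upsilon$ has $m$ constants, then for every integer $l\ge1$,*

$$\left|M(\Upsilon^{(l)})-M(\Upsilon)\right|\le 1-\left(\frac{m-k+1}{m}\right)^{k-1}.$$

**Example 2.** Let $\Upsilon$ be a complete directed graph without loops, let $k=2$, and let $\alpha=\forall X,Y:X=Y\vee e(X,Y)$. Then $M(\Upsilon)=1$. In the expansion, $\alpha$ fails exactly on pairs of copies of one constant. The marginal thus drops by $(l-1)/(lm-1)$, which approaches the bound $1/m$ as $l$ grows.

## Estimation

The ground truth is an example $\aleph$ whose set of constants $D$ has size $N\ge m$. The learner sees $\Upsilon=\aleph\langle T\rangle$ for a uniformly random $m$-set $T\subseteq D$, and estimates $M(\aleph)$ by $M(\Upsilon^{(l)})$. For a target domain of size $n$, KWDS take $l=\lceil n/m\rceil$. We allow any $l$.

The sampling error is controlled by a statement that involves no logic. For a real function $f$ on the $k$-subsets of $D$, define a function on the $m$-subsets of $D$ by

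$$\bar f(T)=\binom mk^{-1}\sum_{S\subseteq T,\ |S|=k}f(S).$$

**Proposition 3.** *Every such $f$ satisfies $\operatorname{Var}\bar f\le\frac km\operatorname{Var}f$.*

This inequality is known (see *Related Work*). Our contribution is its proof by a swap. Together with Proposition 1, it gives the main result.

**Proposition 4.** *For both models, every $\aleph$ and every integer $l\ge1$,*

$$\mathbb E\left|M(\aleph)-M(\Upsilon^{(l)})\right|\le 1-\left(\frac{m-k+1}{m}\right)^{k-1}+\sqrt{\frac{k}{4m}}.$$

*In particular, the expected error is at most (1). For the unadjusted estimate $M(\Upsilon)$, it is at most $\sqrt{k/(4m)}$.*

The last assertion also recovers the bound that KWDS give for the case where no expansion is required.

One further observation, which is not needed for (1), makes the factor in Proposition 3 exact.

**Proposition 5.** *If $N>k$, then $\operatorname{Var}\bar f\le\frac km\cdot\frac{N-m}{N-k}\operatorname{Var}f$.*

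**Example 6.** Suppose that $a$ is the only smoker in $\aleph$, and consider $\alpha=\forall X:\neg\mathit{sm}(X)$ under Model A. For $f(S)=M(\aleph\langle S\rangle)$ we have $f(S)=1-\mathbf 1(a\in S)$ and $\bar f(T)=1-\frac km\mathbf 1(a\in T)$. Hence

$$\operatorname{Var}f=\frac{k(N-k)}{N^2},\qquad \operatorname{Var}\bar f=\frac{k^2(N-m)}{mN^2},$$

and Proposition 5 holds with equality. Measured by variance, the worst-case effective sample size for $m<N$ is therefore exactly $\frac mk\cdot\frac{N-k}{N-m}$.

## Related Work

KWDS bound the sampling error through four lemmas, stated once for each model. They simulate independent fragments using random index sets and injections, and apply the Chernoff–Hoeffding inequality. They then integrate the tail bound and return to the actual estimator by the strong law of large numbers. Kuželka et al. (2018b) use the same construction to obtain tail bounds. Our proof needs none of these steps. It also repairs a small slip. The optimization in Lemma 5 of KWDS evaluates to $(2+2\log2)/(4\lfloor m/k\rfloor)$, which exceeds the value stated there, but Proposition 4 shows that (1) is correct as stated.

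The function $\bar f$ is a finite-population U-statistic, whose variance was studied by Nandi and Sen (1963). For independent observations, the factor $k/m$ goes back to Hoeffding (1948). Ai, Kuželka and Wang (2022) proved exponential bounds for finite populations with effective sample size $\lfloor m/k\rfloor$. The closest statement to ours is Corollary 7 of Ai et al. (2026), which is exactly Proposition 3. They prove a product inequality by induction on $N$, using the AM–GM, Hölder and Bernoulli inequalities, and then differentiate a comparison of moment generating functions twice.

Blanc (2025) showed that $\bar f(T)$ is dominated in the convex order by an average of $\lfloor m/k\rfloor$ independent values of $f$, which also yields the second term of (1). We take this statement from Ai et al. (2026) and have not compared our proof with Blanc's line by line. Such comparisons can be proved by a martingale coupling, as Luh and Pippenger (2014) did for $k=1$. One builds independent fragments jointly with the sample, verifies the law of the sample and the conditional law of each fragment, and applies Jensen's inequality. That route can also be written briefly, so our saving over it lies mainly in ingredients: the proof of Proposition 4 has no auxiliary sampling process, no independence and no conditioning. It also avoids the floor. On the other hand, the results of Blanc and of Ai et al. give exponential tail bounds, which ours does not.

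The factor in Proposition 5 is classical too. It can be read off from the eigenvalues of the Johnson scheme, or from the orthogonal decomposition of finite-population statistics (Bloznelis and Götze 2001). Our argument reaches it without constructing that decomposition.

The ingredients of our proof have precedents. Reflecting an extremal function is familiar from two-point symmetrization (Baernstein and Taylor 1976), and antisymmetrizing under a transposition is basic to the representation theory of the symmetric group. The fact that one constant lies in a fraction $k/m$ of the fragments underlies the bounded-differences argument in Lovász (2012, Chapter 10), where it gives only the effective sample size $m/k^2$. We are not aware of an earlier proof of Proposition 3 or of (1) that combines these ideas.

## Conclusions

We have proved the estimation theorem of KWDS for both models and all expansion levels, with a smaller sampling term. One count handles the expansion, and one swap handles the sampling error. The swap relies on the sampling distribution being invariant under permutations of the constants, so sampling schemes that follow the links of a network would need a different argument.

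## Appendix: Proofs

**Proposition 1.** *If $\Upsilon$ has $m$ constants, then $|M(\Upsilon^{(l)})-M(\Upsilon)|\le 1-\left(\frac{m-k+1}{m}\right)^{k-1}$.*

*Proof.* A *lift* of a $k$-set $S$ of constants of $\Upsilon$ is a set $\sigma(S)$, where $\sigma$ chooses one copy of each element of $S$. An atom $a\theta$ has all its constants in $\sigma(S)$ exactly when the constants of $a$ lie in $S$ and $\theta$ agrees with $\sigma$ on them. Thus $\sigma$ is an isomorphism from $\Upsilon\langle S\rangle$ to $\Upsilon^{(l)}\langle\sigma(S)\rangle$.

Every $S$ has $l^k$ lifts, and a lift determines $S$. So the fraction of $k$-sets of the expansion that are lifts is

$$p=\frac{l^k\binom mk}{\binom{lm}{k}}=\prod_{i=1}^{k-1}\frac{m-i}{m-i/l}\ \ge\ \left(\frac{m-k+1}{m}\right)^{k-1}.$$

Splitting the average (2) into lifts and other $k$-sets gives $M(\Upsilon^{(l)})=pM(\Upsilon)+(1-p)r$ for some $r\in[0,1]$. Hence $|M(\Upsilon^{(l)})-M(\Upsilon)|\le1-p$. ∎

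For the sampling error we use two properties of the linear map $f\mapsto\bar f$. It preserves means, because every $k$-set lies in equally many $m$-sets. It also commutes with every permutation $\tau$ of $D$, that is, $\overline{f\circ\tau}=\bar f\circ\tau$. A *swap* is a permutation that exchanges two constants and fixes the rest.

**Lemma 1.** *If $g\circ\tau=-g$ for some swap $\tau$, then $\|\bar g\|^2\le\frac km\|g\|^2$.*

*Proof.* Both $g$ and $\bar g$ change sign under $\tau$. They therefore vanish on sets containing both or neither of the swapped constants, since $\tau$ fixes such sets.

Suppose that $T$ contains exactly one of the swapped constants. Among the $k$-subsets of $T$, a fraction $k/m$ contain that constant, and $g$ vanishes on the others. Cauchy–Schwarz gives

$$\bar g(T)^2\le\frac km\,\overline{g^2}(T). \tag{3}$$

For all other $T$, the left side of (3) is zero. Averaging (3) over all $T$ proves the lemma. ∎

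**Proposition 3.** *Every $f$ satisfies $\operatorname{Var}\bar f\le\frac km\operatorname{Var}f$.*

*Proof.* We may assume $N>k$, since otherwise both sides are zero. Among the functions with mean zero and norm one, which form a compact set, let $f$ maximize $\|\bar f\|^2$. Call the maximum $\lambda$. By centering and scaling, it suffices to show that $\lambda\le k/m$.

The function $f$ is not constant, and any $k$-set can be carried to any other by a sequence of swaps. So $f\circ\tau\ne f$ for some swap $\tau$. Write $f=u+g$, where

$$u=\tfrac12(f+f\circ\tau),\qquad g=\tfrac12(f-f\circ\tau)\ne0.$$

The products $ug$ and $\bar u\bar g$ change sign under $\tau$, so they have mean zero. Therefore

$$\lambda\|u\|^2+\lambda\|g\|^2=\lambda=\|\bar u\|^2+\|\bar g\|^2\le\lambda\|u\|^2+\frac km\|g\|^2.$$

The last step applies the definition of $\lambda$ to $u$, which has mean zero, and Lemma 1 to $g$. Since $g\ne0$, we get $\lambda\le k/m$. ∎

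**Proposition 4.** *The estimate $M(\Upsilon)$ has expected error at most $\sqrt{k/(4m)}$. The estimate $M(\Upsilon^{(l)})$ has expected error at most $1-\left(\frac{m-k+1}{m}\right)^{k-1}+\sqrt{k/(4m)}$, and hence at most (1).*

*Proof.* Put $f(S)=M(\aleph\langle S\rangle)$ for $k$-sets $S\subseteq D$. By (2), $f$ has mean $M(\aleph)$ and $\bar f(T)=M(\Upsilon)$. As $f$ takes values in $[0,1]$, its variance is at most $1/4$. Proposition 3 then gives

$$\mathbb E\,|M(\aleph)-M(\Upsilon)|\le\sqrt{\operatorname{Var}\bar f}\le\sqrt{\frac{k}{4m}}.$$

The bound for $M(\Upsilon^{(l)})$ follows from Proposition 1 and the triangle inequality. It implies (1) because $k/m\le1/\lfloor m/k\rfloor$ and $1\le1+2\log2$. ∎

This completes the proof of the theorem of KWDS. It remains to prove the refinement.

**Proposition 5.** *If $N>k$, then $\operatorname{Var}\bar f\le\frac km\cdot\frac{N-m}{N-k}\operatorname{Var}f$.*

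*Proof.* In Lemma 1, $\bar g(T)=0$ whenever $\tau T=T$. We may therefore multiply the right side of (3) by $\mathbf 1(\tau T\ne T)$ before averaging. For a uniformly random pair $S\subseteq T$ of a $k$-set and an $m$-set, this gives

$$\|\bar g\|^2\le\frac km\,\mathbb E\left[g(S)^2\,\mathbf 1(\tau T\ne T)\right].$$

If $g(S)\ne0$, then $S$ contains exactly one of the swapped constants. Given such an $S$, the set $T$ omits the other one with probability $(N-m)/(N-k)$. So Lemma 1 holds with the factor $\frac km\cdot\frac{N-m}{N-k}$, and the proof of Proposition 3 applies with this factor in place of $k/m$. ∎
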